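\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}}
\def\paradot#1{\par\medskip\noindent{\bf #1.}}
\def\E{{\bf E}}
\def\P{{\rm P}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\X{{\cal X}}
\def\v{\boldsymbol}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\def\LR{{\rm LR}}
\def\Rank{{\rm Rank}}
\def\Loss{{\rm Loss}}
\def\crit{{\rm crit}}

\begin{document}

\title{\bf The Exact Worst-Case Risk of the\\ Loss Rank Principle for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The loss rank principle (LoRP) selects the model for which the fewest relabelings of the sample are fitted as well as the actual labels.
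We determine the worst-case limiting risk of the selected binary classifier, for every distribution with atomless inputs.
The worst case is over nested sequences of VC classes that contain a classifier of risk at most $L<1/2$, and the answer is an explicit variational formula.
Its maximum over distributions is the binary entropy $H(L)$.
If $L$ is the Bayes risk, the maximum is $H(L)-L$.
If in addition the label noise is constant, the value is $L(2-3L)/(1-L)$, which exceeds $1/2$ for $L>1/3$.
Except possibly in this last case, the formula also holds for selection by normalized maximum likelihood.
We then show that a small rank does yield a good forecaster.
If a black-box loss with values in $\{0,\dots,n\}$ has rank at most $2^{rn}$ with probability $1-o(1/n)$,
then $O_\eps(n)$ observations and polynomially many refits give a forecaster with logarithmic loss at most $r+\eps$, with probability tending to one.
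\end{abstract}

\begin{keywords}
Classification, loss rank principle, minimum description length, model selection, overfitting.
\end{keywords}

\section{Introduction}

\paradot{Model selection}
A model selection rule for classification has to weigh training error against flexibility.
Rules based on Rademacher complexities \citep{Koltchinskii:01,Bartlett:02} do so by adding a penalty, and the constants in the penalty must be chosen.
Rules based on counting or coding have no such constants, but it is much less clear what they guarantee.

\paradot{The loss rank principle}
The LoRP of \citet{Hutter:07} and \citet{Hutter:10} is a rule of the second kind.
Given inputs $\v x$ and labels $\v y\in\{0,1\}^n$, the rank of a model $M$ is
\begin{equation}\label{rank}
\Rank(M)=\#\{\v y'\in\{0,1\}^n:\ \Loss_M(\v y'|\v x)\le\Loss_M(\v y|\v x)\},
\end{equation}
and a model of smallest rank is selected.
\citet{Tran:10} proposed this rule for classes of classifiers, with the minimal training error as the loss.
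They state that for Donsker classes it is asymptotically equivalent to an ideal penalized criterion.
Their argument keeps each model fixed as $n\to\infty$.
It does not reach models whose flexibility is comparable to the sample size, and these are the models a selection rule must guard against.
We ask how large the risk of the selected classifier can be when such models are among the candidates.

\paradot{Earlier work}
The closest results concern two-part minimum description length (MDL) with a fixed prior on countably many classifiers.
\citet{Kearns:97} observed that MDL overfits in classification.
\citet{Grunwald:07} proved that its limiting risk can approach $H(L)/2$ although a classifier of risk $L$ is available.
\citet{Zhu:25} found the exact worst case over priors and distributions, $1-2^{-H(L)}$, which is always below $1/2$.
They build on the analysis of shortest interpolating programs by \citet{Manoj:23}.

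The upper bounds in these papers charge each classifier a code length fixed before the data are seen.
A rank only counts label patterns on the observed inputs, and classifiers with the same pattern can have very different risks.
Risk bounds in terms of observed pattern counts \citep{Boucheron:00} and Shtarkov sums \citep{Mehta:19} are known,
but they do not identify the limiting risk when the logarithm of the count is of order $n$.

\paradot{Results}
Section \ref{secRisk} attaches to each distribution an explicit function $\Lambda_\P$, and Section \ref{secForecast} turns to forecasting.
We prove the following.
\begin{itemize}\itemsep=0ex
\item A rank of $2^{rn}$ certifies a risk of at most $\Lambda_\P(r+o(1))+o(1)$, uniformly over any nested sequence of countable classes (Theorem \ref{thmCert}).
\item For atomless inputs and nested VC classes containing a classifier of risk at most $L<1/2$, the worst-case limiting risk of the LoRP is exactly $\Lambda_\P(H(L))$ (Theorem \ref{thmWorst}).
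\item For {\em every} distribution with atomless inputs and Bayes risk in $(0,1/2)$, the LoRP is inconsistent on some nested sequence of finite, correctly specified models.
For some of these distributions it is worse than guessing (Corollary \ref{corForms}).
\item If a loss with values in $\{0,\dots,n\}$ has small rank with probability $1-o(1/n)$, refitting yields in polynomial time a forecaster whose logarithmic loss nearly matches the rank (Theorem \ref{thmSweep}).
\end{itemize}

\section{The Risk of Loss Rank Selection for Classification}\label{secRisk}

Let $D=((X_1,Y_1),\dots,(X_n,Y_n))$ be an i.i.d.\ sample from a distribution $\P$ on $\X\times\{0,1\}$.
The risk of a classifier $t$ is $R(t)=\P(Y\ne t(X))$.
Let $s$ be a Bayes classifier and put
\[
\eta(x)=\P(Y\ne s(x)|X=x)\in[0,\tfrac12],\qquad R^*=\E\,\eta(X),\qquad H^*=\E\,H(\eta(X)).
\]
Here $H$ is the binary entropy in bits, and $\log$ is to base 2.
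By concavity $H^*\le H(R^*)$, with equality only if $\eta(X)$ is a.s.\ constant.

A model is a nonempty class $\F$ of measurable classifiers, taken to be countable for measurability.
For $\v y'\in\{0,1\}^n$ and an integer $j\ge0$ let
\[
e_\F(\v y')=\min_{t\in\F}\#\{i:t(X_i)\ne y_i'\},\qquad V_\F(j)=\#\{\v y':e_\F(\v y')\le j\},
\]
and write $e_\F=e_\F(Y_1,\dots,Y_n)$.
Then $\Rank(\F)=V_\F(e_\F)$, and the criterion $\LR_n$ of \citet{Tran:10} is $2^{-n}\Rank(\F)$.
For a sequence of models $\F_m$ we set
\[
r_n(m)=\tfrac1n\log\Rank(\F_m)=1+\tfrac1n\log\LR_n(m).
\]
A {\em LoRP classifier} is any empirical risk minimizer (ERM) in any model of smallest rank.

Let $B(j)=\sum_{i\le j}\binom ni$ be the size of a Hamming ball.
We use three elementary facts.
\begin{itemize}\itemsep=0ex
\item[(F1)] $V_\F(j+1)\le(n+1)V_\F(j)$.
\item[(F2)] Replacing one observation changes each of $e_\F$ and $\log V_\F(j)$ by at most 1.
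\item[(F3)] $B(j)\le V_\F(j)\le V_\F(0)B(j)$.
Also $\log B(j)\le nH(\min\{j/n,1/2\})$, and $\frac1n\log B(j)\to H(L)$ if $j/n\to L\le1/2$.
\end{itemize}
For (F2), note that $V_\F(j)$ lies between the same count on any $n-1$ of the inputs and twice that count.

Adding $s$ modulo 2 to all labels and all classifiers changes no risk and no rank.
In the proofs of this section we therefore assume $s=0$. Then $\eta(x)=\P(Y=1|X=x)$ and
\begin{equation}\label{risk}
R(t)=R^*+\E[(1-2\eta(X))\,t(X)].
\end{equation}

\subsection{What a loss rank certifies}

Let $\pi:\X\to[0,\frac12]$ be measurable, and read $\pi(x)$ as a forecast of $\eta(x)$.
Suppressing the argument $X$, and with $0\log0=0$, define
\[
C(\pi)=\E[-\eta\log\pi-(1-\eta)\log(1-\pi)],\qquad
Q(\pi)=R^*+\E\Big[(1-2\eta)\frac{\pi}{1-\pi}\Big].
\]
So $C(\pi)\ge H^*$ is the logarithmic loss of the forecast.
$Q(\pi)$ is the risk of a randomized classifier that contradicts $s$ with probability equal to the forecast {\em odds} $\pi/(1-\pi)$.
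Our main object is
\begin{equation}\label{Lambda}
\Lambda_\P(r)=\sup\{Q(\pi):\ C(\pi)\le r\},
\end{equation}
with $\Lambda_\P(r)=-\infty$ for $r<H^*$. It is nondecreasing in $r$.

\begin{lemma}\label{lemBasic}
For $r\ge H^*$ and $\eps>0$ we have $\Lambda_\P(r)\le r-R^*$ and $\Lambda_\P(r+\eps)\le\Lambda_\P(r)+3\sqrt\eps$.
\end{lemma}

\begin{proof}
In terms of the odds $a=\pi/(1-\pi)\in[0,1]$,
\begin{equation}\label{odds}
C(\pi)=\E[\log(1+a)-\eta\log a].
\end{equation}
The first claim follows from $2\eta+(1-2\eta)a\le\log(1+a)-\eta\log a$.
This is clear for $a=0$. For $a>0$ both sides are affine in $\eta$.
At $\eta=0$ it reads $a\le\log(1+a)$, and at $\eta=\frac12$ it reads $2\sqrt a\le1+a$.

For the second claim, let $C(\pi)=H^*+\Delta\le r+\eps$. We may assume $\Delta>0$.
Put $\theta=\min\{1,\eps/\Delta\}$ and $\pi'=(1-\theta)\pi+\theta\eta$.
Convexity gives $C(\pi')\le H^*+(1-\theta)\Delta\le r$.
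Pinsker's inequality gives $\E|\pi-\eta|\le\sqrt{\Delta/2}$.
The odds are 4-Lipschitz on $[0,\frac12]$, so $Q(\pi)-Q(\pi')\le4\theta\sqrt{\Delta/2}\le\sqrt{8\eps}$.
\end{proof}

\begin{theorem}\label{thmCert}
Let $\P$ be any distribution, let $\F_1\subseteq\F_2\subseteq\cdots$ be any models, and let $0<\delta<1$. Put
\[
\eps_n=2\log(2n+2)\sqrt{\tfrac1n\ln\tfrac{2(n+1)^2}{\delta}}.
\]
With probability at least $1-\delta$, for every $m$ and every ERM $\hat t_m$ in $\F_m$,
\[
R(\hat t_m)\le\Lambda_\P\big(r_n(m)+\eps_n\big)+\tfrac1n.
\]
\end{theorem}

The theorem needs no bound on the complexity of the models and no weights on $m$.
With Lemma \ref{lemBasic} it gives a bound that can be read off the loss rank alone:
\[
R(\hat t_m)+R^*\le1+\tfrac1n\log\LR_n(m)+\eps_n+\tfrac1n.
\]

The proof splits a log-volume into the losses of $n$ successive forecasts, a familiar device \citep[e.g.][]{Haussler:94}.
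The additional step is to compare each forecast with the classifiers fitted when the current point is left out.
That comparison produces the odds in \eqref{Lambda}.
Let $\rho(c)=\inf\{C(\pi):Q(\pi)\ge c\}$.

\begin{lemma}\label{lemKey}
Suppose all members of $\F$ have risk at least $c$, and let $j\ge\E e_\F$ be an integer. Then
\[
\E\log V_\F(j)\ge n\rho(c)-1-\tfrac14\sqrt n\log(2n+2).
\]
\end{lemma}

\begin{proof}
Let $\omega(i)=(2n+2)^{-(i-j)_+}$, which is positive and nonincreasing. For $0\le k\le n$ put
\[
S_k=\sum_{u\in\{0,1\}^k}\omega\big(e_\F(u,Y_{k+1},\dots,Y_n)\big).
\]
By (F1), $S_n\le\sum_{l\ge0}(2n+2)^{-l}V_\F(j+l)\le2V_\F(j)$.
By (F2) and the Efron--Stein inequality, $e_\F$ has variance at most $n/4$.
Hence $\E(e_\F-j)_+\le\frac12\E|e_\F-\E e_\F|\le\sqrt n/4$, and $\E\log S_0\ge-\frac14\sqrt n\log(2n+2)$.
It remains to show that $\E\log(S_k/S_{k-1})\ge\rho(c)$ for $1\le k\le n$.

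Condition on all observations except the $k$-th.
For $u\in\{0,1\}^{k-1}$, give the other $n-1$ inputs the labels $(u,Y_{k+1},\dots,Y_n)$.
Let $t_u\in\F$ minimize the number of errors on these $n-1$ points, and let $d_u$ be that number.
Let $d_u(x,y)$ be the minimal number of errors after the point $(x,y)$ is added. Then
\begin{equation}\label{loo}
d_u(x,y)\ge d_u,\quad\text{with equality if }t_u(x)=y.
\end{equation}
Write $\sigma_y(x)=\sum_u\omega(d_u(x,y))$ and $\sigma=\sum_u\omega(d_u)$.
We have $S_{k-1}=\sigma_{Y_k}(X_k)$ and $S_k=\sigma_0(X_k)+\sigma_1(X_k)$.
So the conditional mean of $\log(S_k/S_{k-1})$ is the logarithmic loss of the forecast $\sigma_1/(\sigma_0+\sigma_1)$.
Since $\eta\le\frac12$, this loss is at least $C(\pi)$, where $\pi=\min\{\frac12,\sigma_1/(\sigma_0+\sigma_1)\}$.

By \eqref{loo}, $\sigma_0(x)\le\sigma$ and $\sigma_1(x)\ge\sum_u\omega(d_u)t_u(x)$. Therefore
\[
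\frac{\pi(x)}{1-\pi(x)}=\min\Big\{1,\frac{\sigma_1(x)}{\sigma_0(x)}\Big\}\ge\sum_u\frac{\omega(d_u)}{\sigma}\,t_u(x).
\]
The weights on the right sum to one and do not depend on $x$.
By \eqref{risk}, $Q(\pi)\ge\sum_u\omega(d_u)R(t_u)/\sigma\ge c$. Thus $C(\pi)\ge\rho(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCert}]
For $c\in\{0,\frac1n,\dots,1\}$ let $\F_m^c=\{t\in\F_m:R(t)\ge c\}$.
For each $c$, group the nonempty classes $\F_m^c$ by the value $j=\lceil\E e_{\F_m^c}\rceil$.
There are at most $(n+1)^2$ groups $(c,j)$.
Each group is a chain. Let $\G$ be its smallest member and $\G'$ its union.
By monotone convergence, $\E e_{\G'}\ge j-1$.

Put $z=\sqrt{(n/2)\ln(2(n+1)^2/\delta)}$, and note that $z\ge\sqrt n$.
By (F2), McDiarmid's inequality and a union bound, with probability at least $1-\delta$ every group satisfies
\[
e_{\G'}\ge j-1-z,\qquad\log V_\G(j)\ge\E\log V_\G(j)-z.
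\]
On this event take any $m$ and any ERM $\hat t_m$, and let $c=\lfloor nR(\hat t_m)\rfloor/n$.
Consider the group of $\F_m^c$.
Since $\hat t_m\in\F_m^c$, we have $e_{\F_m}=e_{\F_m^c}\ge e_{\G'}\ge j-1-z$.
Now $\G\subseteq\F_m$, so (F1) and Lemma \ref{lemKey} give
\begin{align*}
nr_n(m)\ge\log V_\G(e_{\F_m})&\ge\log V_\G(j)-(z+1)\log(n+1)\\
&\ge n\rho(c)-\big(z+1+\tfrac14\sqrt n\big)\log(2n+2).
\end{align*}
The subtracted term is at most $\frac94z\log(2n+2)<n\eps_n$.
Hence some $\pi$ has $Q(\pi)\ge c$ and $C(\pi)\le r_n(m)+\eps_n$.
It follows that $c\le\Lambda_\P(r_n(m)+\eps_n)$.
\end{proof}

\subsection{The worst-case limiting risk}

\paradot{Optimality property}
The next theorem is our main result. It shows that $\Lambda_\P$ is the right function for each single distribution.

\begin{theorem}\label{thmWorst}
Fix $\P$ and a number $L$ with $R^*\le L<1/2$.
\begin{itemize}
\item[(a)] Let $\F_1\subseteq\F_2\subseteq\cdots$ each have finite VC dimension, and suppose $\inf_m\inf_{t\in\F_m}R(t)\le L$.
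Then almost surely every sequence $\hat t^{(n)}$ of LoRP classifiers satisfies
\[
\limsup_{n\to\infty}R(\hat t^{(n)})\le\Lambda_\P(H(L)).
\]
\item[(b)] Suppose the law of $X$ is atomless, and let $\eps>0$.
There is a nested sequence of finite models, the first of which contains a classifier of risk $L$, with the following property.
For all large $n$, with probability at least $1-\eps$, every LoRP classifier has risk at least $\Lambda_\P(H(L))-\eps$.
\end{itemize}
\end{theorem}

The sequence in (b) depends on $\P$, $L$ and $\eps$, but not on $n$, and the conclusion holds however ties are broken.
As in \citet{Grunwald:07} and \citet{Zhu:25}, the construction uses a long list of independent bad classifiers, one of which fits by luck.
Here we also let each of them switch to the Bayes label on a small set.
Luck is then needed only at the noisy points.
This is why the odds $\pi/(1-\pi)$ are attained, and not only the probability $\pi$.

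\begin{proof}[Proof of part (a)]
Let $L<L'<1/2$, and choose $m$ and $t\in\F_m$ with $R(t)<L'$.
Almost surely $e_{\F_m}\le nL'$ for all large $n$.
By Sauer's lemma $V_{\F_m}(0)$ is polynomial in $n$, so (F3) gives $\limsup r_n(m)\le H(L')$.
The selected model has no larger rank.
Apply Theorem \ref{thmCert} with $\delta=n^{-2}$ and the Borel--Cantelli lemma.
Since $\Lambda_\P$ is continuous on $[H^*,\infty)$ by Lemma \ref{lemBasic}, letting $L'\downarrow L$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $\Lambda=\Lambda_\P(H(L))$.
If $L=0$ then $\Lambda=0$ and the claim is trivial, so let $L>0$ and $\eps<1$.
It suffices to obtain risk $\Lambda-2\eps$ with probability $1-3\eps$.

\medskip\noindent{\em Choice of a forecast.}
There are two cases.

In Case A, $H(L)>H^*$.
By continuity of $\Lambda_\P$ there is $\pi$ with $C(\pi)<H(L)$ and $Q(\pi)\ge\Lambda-\eps$.
Round $\pi$ up to a positive multiple of $1/(2T)$, for a large integer $T$.
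This does not decrease $Q$, and it increases $C$ by at most $\log(1+1/T)$.
So we may assume that $\pi$ takes finitely many values, all positive.

In Case B, $H(L)=H^*$.
Then $L=R^*$ and $\eta(X)=L$ a.s.
The only feasible forecast in \eqref{Lambda} is $\eta$, so $\Lambda=Q(\eta)$.
We take a constant $\pi\in(0,L)$ with $Q(\pi)\ge\Lambda-\eps$.

In both cases let $a=\pi/(1-\pi)$.

\medskip\noindent{\em The models.}
By the convexity theorem of \citet{Lyapunov:40}, every measurable set can be split into two parts of equal measure under finitely many given finite atomless measures at once.
Apply this repeatedly to the measures $\P(X\in\cdot\,,\ a(X)=\alpha,\ Y=y)$.
The successive splits give functions of $X$ that are independent fair bits, jointly independent of $(a(X),Y)$.
From these bits build measurable maps $U,U_0,U_1,\ldots:\X\to[0,1]$ whose values at $X$ are independent, uniform, and jointly independent of $(a(X),Y)$.

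Put $t_0=\one\{U_0<\theta\}$ with $\theta=(L-R^*)/(1-2R^*)$, and $f_i=\one\{U_i\le a\}$ for $i\ge1$.
Then $R(t_0)=L$ and $R(f_i)=Q(\pi)$.
Let ${\cal I}_m$ consist of all unions of dyadic intervals of length $2^{-m}$ with total length at most $\eps$, including the empty union.
Define
\[
\F_m=\{t_0\}\cup\big\{f_i\,\one\{U\notin I\}:\ 1\le i\le m,\ I\in{\cal I}_m\big\},\qquad m\ge m_0.
\]
We take $m_0=1$ in Case A and choose $m_0$ below in Case B.
These models are finite and nested, and every member other than $t_0$ has risk at least $\Lambda-2\eps$.
It is therefore enough to find a model whose rank is strictly smaller than that of every model in which $t_0$ is an ERM.

\medskip\noindent{\em Ranks of the large models.}
Say that $f_i$ {\em covers} $\v y'$ if $y_k'\le f_i(X_k)$ for all $k\le n$.
Let $N_m$ be the number of vectors covered by at least one of $f_1,\dots,f_m$.
Every pattern of $\F_m$ other than that of $t_0$ is such a vector.

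With probability tending to one, the points $U(X_k)$ lie in distinct dyadic intervals of length $2^{-n}$.
Suppose they do, and that $m\ge n$ and $n2^{-n}\le\eps$.
Then we can set $f_i$ to zero at any chosen sample points and leave it unchanged at the others.
So, writing $\v Y=(Y_1,\dots,Y_n)$,
\begin{equation}\label{cover}
\text{if some $f_i$ with $i\le m$ covers $\v Y$, then }e_{\F_m}=0\text{ and }\Rank(\F_m)\le1+N_m.
\end{equation}
Let $\P'$ and $\E'$ refer to conditioning on all the pairs $(a(X_k),Y_k)$.
Under $\P'$, each $f_i$ covers $\v y'$ with probability $w(\v y')=\prod_{k:y_k'=1}a(X_k)$, independently over $i$. Hence
\begin{equation}\label{count}
\P'(\text{no $f_i$ with $i\le m$ covers }\v Y)\le e^{-mw(\v Y)},\qquad
\E'N_m\le\sum_{\v y'}\min\{1,mw(\v y')\}.
\end{equation}

\medskip\noindent{\em Case A.}
Let $\kappa=-\E[\eta\log a]\ge0$. Choose $\gamma>0$ with $C(\pi)+2\gamma<H(L)$, and take $m=\lceil2^{n(\kappa+\gamma)}\rceil$.
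By the law of large numbers $w(\v Y)=2^{-n(\kappa+o(1))}$, so $mw(\v Y)\to\infty$.
Likewise, by \eqref{odds},
\[
\E'N_m\le m\prod_{k=1}^n(1+a(X_k))=2^{n(C(\pi)+\gamma+o(1))}.
\]
By \eqref{cover}, \eqref{count} and Markov's inequality, with probability tending to one, $\F_m$ has no training error and has rank at most $2^{n(C(\pi)+2\gamma)}$.
On the other hand, $t_0$ makes $n(L+o(1))$ errors.
By (F3), every model in which it is an ERM has rank at least $2^{n(H(L)-o(1))}$, which is larger.

\medskip\noindent{\em Case B.}
Here the two exponents agree, so we compare constant factors.
We have $t_0=0$, which makes $j=\sum_kY_k$ errors, and $j/n\to L$ a.s.
Put $K=1/\eps$ and $m=\lceil Ka^{-j}\rceil\le2Ka^{-j}$.
Since $a<1$, we have $m\ge\max\{n,m_0\}$ for large $n$.

As $\pi<L$, we can fix $q$ with $a(1-L)/L<q<1$.
For large $n$ and all $i\ge j$ we have $a\binom n{i+1}\le q\binom ni$. Thus
\[
\E'N_m\le B(j)+2K\sum_{i>j}\binom nia^{i-j}\le K'B(j),\qquad K'=1+\frac{2K}{1-q}.
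\]
By \eqref{cover}, \eqref{count} and Markov's inequality, $\Rank(\F_m)\le(KK'+1)B(j)$ with probability at least $1-e^{-K}-1/K-o(1)\ge1-2\eps-o(1)$.
The constant $KK'$ does not depend on $m_0$, and we choose $m_0>KK'+2$.

Let ${\cal B}_i$ be the Hamming ball of radius $j$ around $(f_i(X_k))_{k\le n}$.
A model in which $t_0$ is an ERM has rank at least $|{\cal B}_1\cup\dots\cup{\cal B}_{m_0}|$.
For $i\ne i'$, the ratio $\E'|{\cal B}_i\cap{\cal B}_{i'}|/B(j)$ is the probability that $\v z\oplus\v\xi$ has at most $j$ ones.
Here $\v z$ is uniform on the ball of radius $j$ around zero, and $\v\xi$ is an independent vector of i.i.d.\ bits with mean $\beta=2a(1-a)>0$.
The fraction of ones in $\v z$ tends to $L$ in probability.
So the fraction in $\v z\oplus\v\xi$ tends to $L+\beta(1-2L)>L$, and the ratio tends to zero.
By Bonferroni's and Markov's inequalities, with probability tending to one the union has at least $(m_0-1)B(j)>(KK'+1)B(j)$ elements.
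This completes the proof.
\end{proof}

In Case A we may omit $t_0$ and replace $H(L)$ by any $r>H^*$.
This gives finite models that, with probability tending to one, interpolate the data and have rank at most $2^{rn}$, while all their members have risk at least $\Lambda_\P(r)-2\eps$.
So for atomless inputs the function $\Lambda_\P$ in Theorem \ref{thmCert} is best possible.
Since the rank of an interpolating model is its number of patterns,
$\Lambda_\P$ is also the exact asymptotic trade-off between the VC entropy of a class and the worst risk of its interpolants on noisy data.

\subsection{Closed forms and related criteria}

\begin{corollary}\label{corForms}
Consider distributions with atomless inputs, and let $0<L<1/2$.
\begin{itemize}\itemsep=0ex
\item[(i)] The maximum of $\Lambda_\P(H(L))$ over all $\P$ with $R^*\le L$ is $H(L)$.
\item[(ii)] The maximum over all $\P$ with $R^*=L$ is $H(L)-L$.
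\item[(iii)] If $\eta\equiv L$, then $\Lambda_\P(H(L))=L(2-3L)/(1-L)$. This exceeds $1/2$ exactly when $L>1/3$.
\item[(iv)] Every $\P$ with $R^*=L$ has $\Lambda_\P(H(L))>L$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds in (i) and (ii) follow from Lemma \ref{lemBasic}.
Suppose $\eta$ vanishes outside a set $E$ of probability $H(L)$.
Then $\pi=\frac12\one_E$ has $C(\pi)=H(L)$ and $Q(\pi)=H(L)-R^*$.
Take $\eta=0$ for (i), and $\eta=(L/H(L))\one_E$ for (ii). The latter is allowed because $H(L)>2L$.

In (iii) only $\pi=\eta$ is feasible, and $Q(\eta)=L+(1-2L)L/(1-L)$.
This exceeds $1/2$ if and only if $(3L-1)(1-2L)>0$.

For (iv), if $0<\eta<\frac12$ with positive probability, then $\pi=\eta$ is feasible and $Q(\eta)>L$.
Otherwise $\{\eta>0\}$ has probability $2L$, and it can be enlarged to a set $E$ as above.
This gives the value $H(L)-L>L$.
\end{proof}

The ideal criterion of \citet{Tran:10} adds to the training error the largest excess of risk over training error in the model.
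It bounds the risk of every ERM from above, and it tends to $R^*$ for a finite model that contains $s$.
By (iv) and Theorem \ref{thmWorst}(b), there are sequences on which the LoRP fails to minimize it with probability close to one.
Finite classes are Donsker, so the equivalence in their Theorem 1 does not hold for infinite sequences of models.

\paradot{A numerical example}
Table \ref{tab} evaluates the three closed forms, next to the value for MDL with a fixed prior.
The experiments of \citet{Tran:10} use constant noise, with $L$ between $.2$ and $.45$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$L$&.05&.1&.2&.3&.4\\
\hline
LoRP, $R^*\le L$&.286&.469&.722&.881&.971\\
LoRP, $R^*=L$&.236&.369&.522&.581&.571\\
LoRP, $\eta\equiv L$&.097&.189&.350&.471&.533\\
\hline
Fixed-prior MDL, $R^*\le L$&.180&.278&.394&.457&.490
\end{tabular}
\caption{Worst-case limiting risks. The last row is the formula of \citet{Zhu:25}.}\label{tab}
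\end{table}

\paradot{Normalized maximum likelihood}
Put $h(e)=nH(\min\{e/n,1/2\})$, and consider any criterion with
\begin{equation}\label{sandwich}
\log\Rank(\F)\le\crit(\F)\le h(e_\F)+\log V_\F(0)+\log(n+1).
\end{equation}
One example is the two-part code length $h(e_\F)+\log V_\F(0)$.
Another is the normalized maximum likelihood code length for $\F$ with an unknown flip probability in $[0,\frac12]$,
\[
h(e_\F)+\log\sum_{\v y'}2^{-h(e_\F(\v y'))}.
\]
Indeed, the sum is at least $\Rank(\F)2^{-h(e_\F)}$ because $h$ is nondecreasing.
It is at most $(n+1)V_\F(0)$ because $\binom ni\le2^{h(i)}$.

\begin{corollary}
Theorem \ref{thmWorst}(a) holds for the ERMs of any model that minimizes a criterion satisfying \eqref{sandwich}.
So does Theorem \ref{thmWorst}(b), provided $H(L)>H^*$.
\end{corollary}

\begin{proof}
In the proof of (a), the reference model has criterion at most $n(H(L')+o(1))$. This also bounds the log-rank of the selected model.
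In Case A, the interpolating model has criterion at most $n(C(\pi)+2\gamma)+\log(n+1)$.
Every model in which $t_0$ is an ERM has criterion at least $n(H(L)-o(1))$.
\end{proof}

\section{The LoRP for Probability Forecasting}\label{secForecast}

Lemma \ref{lemKey} explains the failure. The log-rank bounds the logarithmic loss of a forecaster, and the ERM is only loosely tied to that forecaster.
It is natural to use the forecaster itself, but it is defined by exponentially large sums.
We now construct a substitute in polynomial time.

In this section a model is any measurable function $\Loss$ from samples of size $n$ to $\{0,\dots,n\}$, available only through its values.
An example is the number of training errors of an arbitrary algorithm.
Let $A(D)$ be the set counted in \eqref{rank}.

\citet{Vadhan:17} and \citet{Kothari:18} obtain learners from tests that tell true labels from random ones, by a hybrid argument followed by boosting.
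\citet{Zheng:12} prove a related statement for logarithmic loss.
These reductions enlarge the sample polynomially, cubically in the case of Kothari and Livni; see also \citet{Daskalakis:24}.
We use hybrids too. However, a rank does not supply a test, since it compares losses on the same inputs and fixes no threshold.
The idea that calibration lets one forecaster serve many losses is taken from \citet{Gopalan:23}.

\paradot{Implementation}
Arrange $bn$ i.i.d.\ observations $Z_{kj}=(X_{kj},Y_{kj})$ in $n$ rows of length $b$.
A {\em sweep} builds a fictitious sample $W=(W_1,\dots,W_n)$ by doing the following for $k=1,\dots,n$.
\begin{itemize}
\item[1.] Draw $4n^4$ independent tails. A tail consists of one uniformly chosen entry from each of the rows $k+1,\dots,n$.
Let $T_k(z)$ be the average of $\Loss(W_1,\dots,W_{k-1},z,\text{tail})$ over these tails, and put $\Delta_k(x)=T_k(x,0)-T_k(x,1)$.
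\item[2.] Let $g_k:\mathbb R\to[0,1]$ be a nondecreasing least squares fit of the labels $Y_{kj}$ to the scores $\Delta_k(X_{kj})$, $j\le b$.
Put $p_k=g_k\circ\Delta_k$.
\item[3.] Draw $J_k$ uniformly from $\{1,\dots,b\}$, and then a bit $Y_k'$ with mean $p_k(X_{kJ_k})$.
Put $W_k=(X_{kJ_k},Y_k')$.
\end{itemize}
Let $D_J=(Z_{kJ_k})_{k\le n}$ be the same inputs with their actual labels.
The sweep is {\em accepted} if $\Loss(W)\le\Loss(D_J)$.
Run independent sweeps on the same array until one is accepted.
For a new input $x$, forecast $p_k(x)$ from that sweep, with $k$ chosen uniformly.

\paradot{Optimality property}
A scoring rule $\ell:[0,1]\times\{0,1\}\to[0,1]$ is {\em proper} if, for every $q$, the function $p\mapsto q\ell(p,1)+(1-q)\ell(p,0)$ is minimized at $p=q$.
Denote the minimum by $H_\ell(q)$.
For a proper rule, $\ell(\cdot,0)$ is nondecreasing and $\ell(\cdot,1)$ is nonincreasing.
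For $A\subseteq\{0,1\}^n$, let $v_\ell(A)$ be the infimum, over randomized sequential forecasters, of the largest expected total score on a sequence in $A$.
Let $R_\ell$ be the expected score of our forecaster on a new observation.

\begin{theorem}\label{thmSweep}
Let $n,b\ge2$, and let $\Loss$ take values in $\{0,\dots,n\}$.
The algorithm uses on average $O(bn^6)$ evaluations of $\Loss$, and $8n^4$ more per forecast.
For every $\P$, every proper $\ell$ with values in $[0,1]$, and every real $r$,
\[
\P\Big(R_\ell>r+\frac6{\sqrt b}+3\sqrt{\frac{\ln n}n}\Big)\le(2n+2)\Big(\P\big(v_\ell(A(D))>rn\big)+\frac3{n^2}\Big).
\]
\end{theorem}

The algorithm is given neither $\ell$ nor $r$, and it computes no rank. Two scoring rules are of special interest.

First, take the logarithmic loss of the forecast clipped to $[1/b,1-1/b]$, divided by $\log b$.
Forecasting from the uniform law on $A$ shows that $v_\ell(A)\log b\le\log|A|+n\log\frac b{b-1}$.
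Suppose the rank is at most $2^{rn}$ with probability $1-o(1/n)$, and fix $b$.
Then, with probability tending to one, the clipped forecasts have logarithmic loss at most $r+O(b^{-1/2}\log b)+o(1)$.
If $r$ is close to $H^*$ and $b$ is large, Pinsker's inequality shows that thresholding them gives nearly the Bayes risk.
The ERM of a model with such a rank can have risk near $\Lambda_\P(H^*)$.

Second, take the classification error of the rule $\one\{p>1/2\}$, and let $\Loss(\v y'|\v x)=e_\F(\v y')$.
\citet{Cover:65} showed that if a function on $\{0,1\}^n$ has average $n/2$ and changes by at most 1 when a bit is flipped,
then it is the expected number of mistakes of some randomized sequential predictor.
Hence $v_\ell(A(D))\le e_\F+n/2-2^{-n}\sum_{\v y'}e_\F(\v y')$.
The right side is $n$ times the Rademacher criterion with which \citet{Tran:10} compare the LoRP.
By (F1), (F2) and McDiarmid's inequality, both this criterion and $\frac1n\log\Rank(\F)$ are within $o(1)$ of their means with probability $1-o(1/n)$.
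So one forecaster nearly attains both criteria, each for its own loss.

\begin{proof}[Proof of Theorem \ref{thmSweep}]
Write $p_{kj}=p_k(X_{kj})$, and let $\hat\ell_k=\frac1b\sum_j\ell(p_{kj},Y_{kj})$.
The fitted values stay monotone if we add a positive multiple of the scores, or shift one level set slightly.
The first-order conditions therefore show that each fitted value is the mean label of its level set, and that
\begin{equation}\label{iso}
\sum_j(Y_{kj}-p_{kj})\Delta_k(X_{kj})\le0,\qquad\hat\ell_k=\frac1b\sum_jH_\ell(p_{kj}).
\end{equation}
The first three steps concern a single sweep.

\medskip\noindent{\em Step 1: acceptance.}
Fix the array. Let $\bar T_k$ and $\bar\Delta_k$ be defined like $T_k$ and $\Delta_k$, but with the average over all possible tails.
Given the past and the tails of step $k$,
\[
\E\,\bar T_k(W_k)-\frac1b\sum_j\bar T_k(Z_{kj})=\frac1b\sum_j(Y_{kj}-p_{kj})\bar\Delta_k(X_{kj})
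\le\frac1b\sum_j|\bar\Delta_k-\Delta_k|(X_{kj}),
\]
by \eqref{iso}. Averaged over the tails, the right side is at most $n/\sqrt{4n^4}=1/(2n)$.
Now $\frac1b\sum_j\bar T_k(Z_{kj})$ equals $\bar T_{k-1}(W_{k-1})$ for $k\ge2$, and equals $\E\,\Loss(D_J)$ for $k=1$.
Also $\bar T_n(W_n)=\Loss(W)$.
Summing over $k$ gives $\E\xi\le\frac12$ for $\xi=\Loss(W)-\Loss(D_J)$.
Since $\xi\ge-n$ is an integer, $\E\xi\ge1-(n+1)\P(\xi\le0)$.
So for every array a sweep is accepted with probability at least $1/(2n+2)$.
This proves the bound on the number of evaluations.

\medskip\noindent{\em Step 2: the score on the array.}
Let $z=\sqrt{n\ln n}$ and $q_k=p_{kJ_k}$.
By \eqref{iso}, the terms $\hat\ell_k-H_\ell(q_k)$ are martingale differences with range at most 1.
By the Azuma--Hoeffding inequality, their sum exceeds $z$ with probability at most $n^{-2}$.

The indices $J_k$ and the positions of all tails can be drawn in advance. Condition on them and on the array.
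This fixes $A=A(D_J)$, and $Y_k'$ still has mean $q_k$ given $Y_1',\dots,Y_{k-1}'$.
Take a sequential forecaster whose total score, averaged over its own randomization, is at most $v_\ell(A)+1$ on $A$.
By properness, its conditional expected score on $Y_k'$ is at least $H_\ell(q_k)$.
So its averaged total score on $\v Y'$ is at least $\sum_kH_\ell(q_k)-z$, except with probability $n^{-2}$.
Acceptance means $\v Y'\in A$.
Thus, outside an event of probability $2n^{-2}$, acceptance implies
\begin{equation}\label{fit}
\sum_k\hat\ell_k\le v_\ell(A(D_J))+2z+1\le v_\ell(A(D_J))+3z.
\end{equation}

\medskip\noindent{\em Step 3: the score on new data.}
Condition on the indices $J_k$, the positions of the tails, and $D_J$.
The other $b-1$ entries of each row remain i.i.d.; call them free.
For fixed $\v y'\in\{0,1\}^n$, define $\Delta_k^{\v y'}$ with $\v y'$ in place of the fictitious labels.
This function depends on no free entry of rows $1,\dots,k$.

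Let $K_k^{\v y'}$ be the Kolmogorov distance between the law of $\zeta=\Delta_k^{\v y'}(X)+3nY$ and its empirical law on the free entries of row $k$.
Given the later rows, the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart:90} states that $\P(K_k^{\v y'}>x)\le2e^{-2(b-1)x^2}$.
Hence the conditional mean of $\exp((b-1)(K_k^{\v y'})^2)$ is at most 3.
Integrating rows $1,2,\dots,n$ in this order gives
\[
\E\exp\Big((b-1)\sum_k(K_k^{\v y'})^2\Big)\le3^n.
\]
By Markov's inequality and a union bound, $(b-1)\sum_k(K_k^{\v y'})^2\le3n$ for all $\v y'$, except with probability $6^ne^{-3n}\le n^{-2}$.
In particular this holds for $\v y'=\v Y'$.

Since $|\Delta_k|\le n$ and $g_k$ and $\ell(\cdot,y)$ are monotone, each set $\{\ell(p_k(X),Y)>\tau\}$ is an interval in $\zeta$.
Integrate over $\tau\in[0,1]$.
The expected score of $p_k$ then exceeds its mean score on the free entries of row $k$ by at most $2K_k^{\v Y'}$.
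That mean differs from $\hat\ell_k$ by at most $1/b$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gen}
R_\ell\le\frac1n\sum_k\hat\ell_k+2\sqrt{\frac3{b-1}}+\frac1b\le\frac1n\sum_k\hat\ell_k+\frac6{\sqrt b}.
\end{equation}

\medskip\noindent{\em Step 4: the output.}
The sample $D_J$ has the law of $D$.
By \eqref{fit} and \eqref{gen}, the probability that a sweep is accepted and violates the stated bound on $R_\ell$ is at most $\P(v_\ell(A(D))>rn)+3n^{-2}$.
Given the array, the output is a sweep conditioned on acceptance.
By Step 1, this multiplies the probability by at most $2n+2$.
\end{proof}

\section{Conclusion}

We have determined what a loss rank says about the risk of a fitted binary classifier.
For nested VC classes and atomless inputs, the worst-case limiting risk of the LoRP is $\Lambda_\P(H(L))$.
It lies above the Bayes risk whenever the Bayes risk is in $(0,1/2)$, and it can exceed $1/2$ even for correctly specified models with constant noise.
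What the rank does measure is the logarithmic loss of a forecaster.
For integer losses in $\{0,\dots,n\}$ whose rank is small with high probability, such a forecaster can be found by relabeling and refitting.

The worst-case sequences are built for the given distribution, and we make no claim about particular families such as dyadic histograms.
The algorithm of Section \ref{secForecast} is polynomial but too slow for practice as stated, and it uses the values of the loss.
We do not know whether comparisons between labelings of the same inputs would suffice with a linear number of observations.

\end{document}
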